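\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ST}{\mathcal{S}_T}
\newcommand{\AT}{\mathcal{A}_T}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{A Simpler Analysis of Adaptive Decentralized Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive decentralized methods let every node of a network precondition its own steps. Huang and Zhao (2024) introduced two such methods with variance reduction, AdaMDOS for nonconvex stochastic problems and AdaMDOF for nonconvex finite sums, and analyzed each with its own Lyapunov function. We give one short proof for both, with no Lyapunov function. Gradient tracking is linear, and each sampling error enters it as a pulse of total variation at most two. This bounds the error of the search direction directly and leaves a single quadratic inequality to solve. We obtain the published bounds with the published constants, for a larger range of step sizes. Read literally, the published statements are false, because they omit three restrictions used in their proofs. We give a counterexample for each omission, and our theorems weaken all three restrictions. With suitable momentum weights, the unchanged algorithms need $O(\epsilon^{-3})$ and $O(\sqrt n\,\epsilon^{-2})$ samples per node, respectively, and no large initial batch.
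\end{abstract}

\section{Introduction}
In decentralized learning, $m$ nodes train a common model while talking only to their neighbors in a graph. We consider the \textbf{stochastic} problem
\begin{align}\label{eq:sto}
\min_{x\in\R^d}F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\E_{\xi^i\sim\mathcal D^i}[f^i(x;\xi^i)],
\end{align}
and the \textbf{finite-sum} problem
\begin{align}\label{eq:fin}
\min_{x\in\R^d}F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\frac1n\sum_{k=1}^n f^i_k(x).
\end{align}
The losses are smooth, may be nonconvex, and may differ between nodes. The goal is a random point $x$ with $\E\|\nabla F(x)\|\le\epsilon$.

The AdaMDOS and AdaMDOF algorithms of \citet{hz} solve these problems by combining gradient tracking, variance reduction and arbitrary local adaptive matrices $A^i_t\succeq\rho I_d$. Their convergence theorems (Theorems 5.1 and 5.5 there) rest on nine lemmas and two Lyapunov functions, with six and seven terms. Recursions for the local estimation error, the averaged estimation error and the tracking error are derived for each algorithm, and the Lyapunov weights are then tuned to make the cross terms cancel (see Table~\ref{tab:1}). We know of no other proof of these theorems. This suggests a question:
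\begin{center}
\fbox{\parbox{0.85\textwidth}{\emph{Do both theorems follow, with their constants, from one direct argument that needs no system of coupled recursions?}}}
\end{center}

\begin{table}[t]
\centering
\caption{Ingredients of the closest analyses. ``Local'' and ``averaged'' refer to the error of the gradient estimator, and ``table'' to the error of the stored gradients.}
\label{tab:1}
\smallskip\small
\begin{tabular}{lllll}
\toprule
Algorithm & Reference & Adaptive & Estimator-specific recursive bounds & Lyapunov function\\
\midrule
GT-HSGD & \citet{xin} & no & local, averaged, tracking & none\\
AdaMDOS & \citet{hz} & yes & local, averaged, tracking & six terms\\
AdaMDOF & \citet{hz} & yes & local, averaged, tracking, table & seven terms\\
\midrule
AdaMDOS & this paper & yes & none & none\\
AdaMDOF & this paper & yes & table & none\\
\bottomrule
\end{tabular}
\end{table}

They do. Our contributions are the following.
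\begin{itemize}
\item[(1)] We bound the error of the search direction by following each sampling error through the tracker (Lemma~\ref{lem:track}). The bound holds for both estimators and for any momentum weights. One descent inequality then finishes the argument (Lemma~\ref{lem:main}).
\item[(2)] We deduce both convergence theorems. The original proofs use three restrictions that the statements omit: the momentum weights $\beta_0,\beta_1,\dots$ are nondecreasing; in AdaMDOS the initial local gradients agree; and in AdaMDOF the batch size is $b=\sqrt n$. Under these restrictions our bounds are exactly the published ones. We weaken the first restriction, and we remove the other two at the price of explicit extra terms.
\item[(3)] We show in Section~\ref{sec:ex} that none of the three restrictions can simply be dropped. Thus the statements as printed cannot be proved, and some such correction is necessary.
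\item[(4)] We prove the advertised complexities $O(\epsilon^{-3})$ and $O(\sqrt n\,\epsilon^{-2})$ for heterogeneous data. The original derivations take $\beta_0$ constant and $\beta_1$ small, which the first restriction excludes. We give momentum schedules that work.
\end{itemize}

\section{Related Works}
We review the work closest to our argument and indicate what we take from it.

\subsection{Decentralized Optimization}
Gradient tracking goes back to \citet{xu} and \citet{next}. \citet{nos} analyzed it for strongly convex problems by bounding norms of whole sequences in terms of one another. Our proof is a small-gain argument of this kind. \citet{kls} unrolled stochastic gradient tracking and grouped the terms containing the same gradient, and \citet{acs} use convolution formulas for the noise in studying its spectral dependence. Our expansion in sampling errors applies the same idea to recursive estimators.

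Among variance-reduced methods, the closest are GT-STORM \citep{gtstorm} and GT-HSGD \citep{xin}, which are not adaptive. The analysis of GT-HSGD also sums a descent inequality over time, but it controls the errors through four coupled recursions. It uses a large initial batch, contains an initial-gradient term like ours, and gives a linear speedup in $m$, which we do not pursue. \citet{dama} treat several estimators together for minimax problems. The estimators used here are STORM \citep{storm,hybrid} and ZeroSARAH \citep{zs}. Their martingale error recursion \eqref{eq:err} is standard. The bound on the stored gradients and the choice of a first momentum weight equal to one follow \citet{zs}.

\subsection{Adaptive Gradient Methods}
Decentralized relatives of Adam \citep{adam} were studied by \citet{dadam} and \citet{chen}. A generic adaptive matrix bounded only from below appears in SUPER-ADAM \citep{superadam}. From that paper and from \citet{hz} we keep two devices. Descent is measured by the preconditioned direction, and the Cauchy--Schwarz inequality converts this measure to a gradient norm at the end. What we add is the pulse estimate of Lemma~\ref{lem:track} and the resulting common proof.

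\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(y)_+=\max(y,0)$. A symbol without a node index denotes a stack $a=(a^1,\dots,a^m)$, on which $m\times m$ matrices act by $(Wa)^i=\sum_jW_{ij}a^j$. A vector of $\R^d$ is identified with the stack of its $m$ copies. Let $\bar a=\frac1m\sum_ia^i$, $a^\perp=a-\bar a$ and $\nabla f(x)=(\nabla f^i(x^i))_{i=1}^m$. For a random stack $a$ and a sequence of random stacks $(a_t)_{t=0}^T$ we use the Hilbert norms
\[
|a|=\Big(\frac1m\sum_{i=1}^m\E\|a^i\|^2\Big)^{1/2},\qquad \sn{a}=\Big(\sum_{t=0}^T|a_t|^2\Big)^{1/2}.
\]

\subsection{Assumptions}
The assumptions are those of \citet{hz}, and they are in force throughout.
\begin{assumption}[Smoothness]
Every $f^i(\cdot\,;\xi)$, or every $f^i_k$, has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Sampling Oracle]\label{ass:var}
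In Problem~\eqref{eq:sto}, $\E\nabla f^i(x;\xi^i)=\nabla f^i(x)$ and $\E\|\nabla f^i(x;\xi^i)-\nabla f^i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}[Lower Bound]
$F^*=\inf F>-\infty$.
\end{assumption}
\begin{assumption}[Network]
The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph. The matrix $P=W-\frac1m\mathbf 1\mathbf 1^\top$ has norm $\nu<1$.
\end{assumption}
\begin{assumption}[Adaptive Matrices]
Every adaptive matrix satisfies $A^i_t\succeq\rho I_d$, where $\rho>0$.
\end{assumption}
In particular, $f^i$ and $F$ are $L$-smooth, and $|Pa|\le\nu|a^\perp|$. We abbreviate
\[
\kappa=\frac{\nu}{1-\nu},\qquad \omega=\frac{\nu}{\sqrt{1-\nu^2}}\le\kappa .
\]

\section{Adaptive Momentum-Based Decentralized Algorithms}
The two algorithms of \citet{hz} can be written in one form. Fix $\gamma>0$, $\eta\in(0,1]$ and deterministic weights $\beta_t\in(0,1]$. All nodes start at the same point $x_0$, and $w_0=Wu_0$. With $g^i_t=(A^i_t)^{-1}w^i_t$, step $t\ge1$ is
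\begin{align}
x_t&=(1-\eta)x_{t-1}+\eta\,(Wx_{t-1}-\gamma g_{t-1}),\label{eq:x}\\
u_t&=(1-\beta_t)u_{t-1}+\phi_t+\beta_tv_t,\label{eq:u}\\
w_t&=W(w_{t-1}+u_t-u_{t-1}).\label{eq:w}
\end{align}
Here $\phi_t$ and $v_t$ are unbiased estimates of $\nabla f(x_t)-\nabla f(x_{t-1})$ and of $\nabla f(x_{t-1})$. They use fresh samples, independent of the past. The matrix $A^i_t$ may depend on everything observed up to and including step $t$. The output is a uniformly chosen $x^i_t$ with $1\le t\le T$.

\subsection{AdaMDOS Algorithm for Stochastic Optimization}
Node $i$ draws one sample $\xi^i_t\sim\mathcal D^i$ per step, so the batch size is $b=1$. It sets $u^i_0=\nabla f^i(x_0;\xi^i_0)$ and
\[
\phi^i_t=\nabla f^i(x^i_t;\xi^i_t)-\nabla f^i(x^i_{t-1};\xi^i_t),\qquad v^i_t=\nabla f^i(x^i_{t-1};\xi^i_t).
\]

\subsection{AdaMDOF Algorithm for Finite-Sum Optimization}
Node $i$ starts with $u^i_0=0$, so that $x_1=x_0$, and with a table $z^i_{1,0}=\dots=z^i_{n,0}=0$. At step $t$ it draws a uniform $b$-element subset $\mathcal I^i_t$ of $\{1,\dots,n\}$ and sets
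\[
\phi^i_t=\frac1b\sum_{k\in\mathcal I^i_t}\big(\nabla f^i_k(x^i_t)-\nabla f^i_k(x^i_{t-1})\big),\qquad
v^i_t=\frac1b\sum_{k\in\mathcal I^i_t}\big(\nabla f^i_k(x^i_{t-1})-z^i_{k,t-1}\big)+\frac1n\sum_{k=1}^nz^i_{k,t-1}.
\]
It then stores $z^i_{k,t}=\nabla f^i_k(x^i_t)$ for $k\in\mathcal I^i_t$ and leaves the other entries unchanged.

\section{Convergence Analysis}
We now state the results, which are proved in Appendix~\ref{app}. Let $\Delta=\E F(\bar x_1)-F^*$ and
\[
\ST=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\E\big[\|\nabla F(x^i_t)\|+L\|x^i_t-\bar x_t\|\big],\qquad
\AT=\Big(\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\E\|A^i_t\|^2\Big)^{1/2}.
\]
The quantity $\ST$ bounds the expected gradient norm at the output. By smoothness it also bounds $\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|$.

For a number $H$ specified in each theorem, the step sizes must satisfy
\begin{align}\label{eq:step}
\gamma\le\frac{\rho(1-\nu)}{15L},\qquad \gamma\eta\le\frac{\rho(1-\nu)}{13L\sqrt H}.
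\end{align}
This is weaker than the hypotheses of \citet{hz}. Both of their theorems require, for auxiliary numbers $\theta_t>0$ and the same $H_t$ as below,
\[
\gamma\le\frac{\rho(1-\nu^2)}{48\theta_t},\qquad \gamma\le\frac{3\rho(1-\nu^2)\theta_t}{58L^2},\qquad \eta^2\le\frac{\rho(1-\nu^2)\theta_t}{4L^2\gamma(3+\nu^2)H_t}.
\]
Multiply the first inequality by each of the others, and use $(1+\nu)^2\le3+\nu^2\le4$. This gives $(\gamma L)^2\le\rho^2(1-\nu)^2/232$ and $(\gamma\eta L)^2H_t\le\rho^2(1-\nu)^2/192$, hence \eqref{eq:step} with $H=\max_tH_t$.

In place of monotonicity of the momentum weights we use
\begin{align}\label{eq:beta}
\frac1{\beta_t}\le1+\frac1{\beta_{t-1}}\qquad(1\le t\le T).
\end{align}
Every nondecreasing sequence satisfies \eqref{eq:beta}. The weight $\beta_0$ enters the bounds but not the algorithms.

\subsection{Convergence Properties of the AdaMDOS Algorithm}
Let $\zeta^2=\frac1m\sum_i\|\nabla f^i(x_0)-\nabla F(x_0)\|^2$. This measures heterogeneity at the starting point only.

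\begin{theorem}\label{th:1}
Let $H_t=\frac9{2\beta_t}+8\kappa^2$ and $H=\max_{1\le t\le T}H_t$. Under \eqref{eq:step} and \eqref{eq:beta}, AdaMDOS satisfies
\[
\ST\le\bigg(\frac{6\sqrt G}{\sqrt T}+\frac{12\sigma}{\rho}\sqrt{\frac1T\sum_{t=1}^TH_t\beta_t^2}\bigg)\AT,
\]
where
\[
G=\frac{\Delta}{\rho\gamma\eta}+\Big(\frac{4\nu^2}{1-\nu}+\frac9{2\beta_0}-\frac92\Big)\frac{\sigma^2}{\rho^2}+\frac{4\omega^2\zeta^2}{\rho^2}.
\]
\end{theorem}
Without the last term of $G$, this is the bound of \citet[Theorem 5.1]{hz}, with the random value $F(\bar x_1)$ read in expectation. Their proof takes $u^1_0=\dots=u^m_0$, which forces $\zeta=0$.

\begin{remark}\label{rem:1}
Take $\beta_t=\max\{\frac1{t+1},T^{-2/3}\}$ for $t\ge0$, $\gamma=\frac{\rho(1-\nu)}{15L}$ and $\eta=H^{-1/2}$. Then \eqref{eq:step} and \eqref{eq:beta} hold, and $H=O(T^{2/3})$. By \eqref{eq:reflect} below, $\Delta\le2(F(x_0)-F^*)+L\gamma^2|u_0|^2/\rho^2=O(1)$, so $G=O(T^{1/3})$. Also
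\[
\sum_{t=1}^TH_t\beta_t^2\le\Big(\frac92+8\kappa^2\Big)\sum_{t=1}^T\beta_t\le\Big(\frac92+8\kappa^2\Big)\big(\ln(T+1)+T^{1/3}\big).
\]
Hence $\ST=O(\AT T^{-1/3})$. When $\AT=O(1)$, each node needs $O(\epsilon^{-3})$ samples and communication rounds. This covers both examples of \citet{hz}. Their Barzilai--Borwein matrix has norm at most $L+\rho$, and their Adam-type matrix has norm at most $M+\rho$ if the stochastic gradients are bounded by $M$.
\end{remark}

\subsection{Convergence Properties of the AdaMDOF Algorithm}
Let $Z_0=\frac1{mn}\sum_{i,k}\|\nabla f^i_k(x_0)\|^2$.

\begin{theorem}\label{th:2}
Under \eqref{eq:step}, AdaMDOF satisfies
\[
\ST\le\frac{6\sqrt G}{\sqrt T}\,\AT
\]
in each of the following cases.
\begin{itemize}
\item[(a)] Condition \eqref{eq:beta} holds, $1\le b\le n$, and $H=\max_{1\le t\le T}H_t$, where
\[
H_t=\frac9{b\beta_t}+\frac{6\kappa^2}b+\frac{4n^2\beta_t^2}{b^3}\Big(\frac9{\beta_t}+9\kappa^2\Big)+3\kappa^2.
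\]
Here, with $\Gamma=\max_{1\le t\le T}(2\beta_t+4\omega^2\beta_t^2)$,
\[
G=\frac\Delta{\rho\gamma\eta}+\Big(18\beta_0+18\beta_0^2\kappa^2+3\kappa^2+\frac9{2\beta_0}-\frac92\Big)\frac{Z_0}{\rho^2}+\Big(\frac n{b^2}-1\Big)_{+}\frac{\Gamma Z_0}{\rho^2}.
\]
\item[(b)] $b=\lceil\sqrt n\rceil$, $\beta_1=1$, $\beta_t=1/b$ for $t\ge2$, and $H=45(1+\kappa^2)$. Here
\[
G=\frac\Delta{\rho\gamma\eta}+(3+16\omega^2)\frac{Z_0}{\rho^2}.
\]
\end{itemize}
\end{theorem}
For $b\ge\sqrt n$, case (a) is the bound of \citet[Theorem 5.5]{hz}. Their proof sets $n/b^2=1$ when it evaluates the initial Lyapunov weight $\alpha_0$.

\begin{remark}
In case (b), take $\gamma=\frac{\rho(1-\nu)}{15L}$ and $\eta=H^{-1/2}$. Then $G$ depends only on $F(x_0)-F^*$, $Z_0$, $L$, $\rho$ and $\nu$. When $\AT=O(1)$, each node needs $T=O(\epsilon^{-2})$ communication rounds and $2bT=O(\sqrt n\,\epsilon^{-2})$ component gradients.
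\end{remark}

\section{Counterexamples}\label{sec:ex}
This section shows why the published statements need correcting. It is not used in the proofs. In each example $d=L=\rho=\theta_t=1$, $\gamma=1/100$, $\eta=(\max_{0\le t\le T}H_t)^{-1/2}$ and $\nu\le1/2$. These values meet all the published step-size conditions. We always have $F(x)=x^2/2$, and we write $h=\gamma\eta$.

\subsection{Heterogeneous Initial Gradients}
Run AdaMDOS without noise on $f^1=x^2/2+x$ and $f^2=x^2/2-x$, with $x_0=0$, $\beta_t\equiv1$ and $W=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Let $A^2_1=2$, and let all other $A^i_t$ equal $1$. Then $x_1=-\frac h2(1,-1)$, so $\Delta=\sigma=0$ and the published bound is zero. However, $w_1=\frac{1-h}4(1,-1)$ and $\nabla F(\bar x_2)=-h(1-h)/16\ne0$. So Theorem~\ref{th:1} fails without a term in $\zeta$.

\subsection{Unrestricted Momentum Weights}
Let $m=1$, $A_t=1$, $T\ge2$, $\beta_0=1$, and $\beta_t=1/T$ for $t\ge1$. For AdaMDOS, take $f(x;\xi)=x^2/2-\xi x$ with a uniform sign $\xi$, start at $x_0=0$, and put $y_t=\E[\xi_0x_t]$. For AdaMDOF, take $n=T^2$, $b=T$ and $f_k=x^2/2$, start at $x_0=1$, and put $y_t=\E x_t$. In both cases $h=\Theta(T^{-1/2})$, and \eqref{eq:x} and \eqref{eq:u} give
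\[
y_{t+1}=(1-h)y_t+h(1-1/T)^t.
\]
Hence $\E\|\nabla F(x_t)\|\ge y_t\ge\frac14(1-(1-h)^t)$ for $t\le T$, and the time average is at least $\frac14-o(1)$. The published bounds are $O(T^{-1/2})$ and $O(T^{-1/4})$. So \eqref{eq:beta} cannot be dropped from Theorem~\ref{th:1} or Theorem~\ref{th:2}(a).

\subsection{Small Batches}
Run AdaMDOF with $m=b=1$, $\beta_t\equiv1$, $x_0=0$ and $f_k=x^2/2+(-1)^kx$. Let $n$ be large and even, and let $T=\lceil n^{3/4}\rceil$. Choose $A_t=1$ if $w_t<0$ and $A_t=2$ otherwise, so that $-g_t=\frac14\|w_t\|-\frac34w_t$. Here $h=\Theta(1/n)$.

While the iterates stay in $[-1,1]$ we have $\|w_t\|\le6$. Thus $\|x_t\|\le6hT=o(1)$ for $t\le T$, and the table has mean $O(T/n)=o(1)$. The sampled index is new with probability $1-o(1)$, so $\E\|w_t\|\ge1-o(1)$, while $\E w_t=\E x_t=o(1)$. These estimates are uniform in $1\le t\le T$. Therefore $\E x_t\ge h(t-1)/5$, and the average gradient norm is $\Omega(n^{-1/4})$. The published bound is $O(T^{-1/2})=O(n^{-3/8})$. So the last term in Theorem~\ref{th:2}(a) cannot be dropped.

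\section{Conclusion}
The convergence of AdaMDOS and AdaMDOF follows from the response of the tracker to a single sampling error, together with one descent inequality. The choice of estimator matters only through its initial error and the variance of $v_t$. The argument recovers the published constants, identifies the corrections that the statements need, and proves both advertised complexities without changing the algorithms.

\appendix
\section{Appendix}\label{app}
We begin with notation and three lemmas that apply to both algorithms. Put
\[
h=\gamma\eta,\qquad r_t=w_t-\nabla F(\bar x_t),\qquad D=\Big(\sum_{t=1}^T|x_t-x_{t-1}|^2\Big)^{1/2}.
\]
Thus $r_t$ is the error of the search direction, and $D$ measures how far the iterates move. All norms below are finite, by induction on $t$, because $\|g^i_t\|\le\|w^i_t\|/\rho$ and the sampled gradients are Lipschitz with finite variance.

Define the sampling errors by $\delta_0=u_0-\nabla f(x_0)$ and, for $t\ge1$,
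\[
\delta_t=\big(\phi_t-\nabla f(x_t)+\nabla f(x_{t-1})\big)+\beta_t\big(v_t-\nabla f(x_{t-1})\big).
\]
For $t\ge1$, $\delta_t$ has mean zero given the past, and \eqref{eq:u} reads
\begin{align}\label{eq:err}
u_t-\nabla f(x_t)=(1-\beta_t)\big(u_{t-1}-\nabla f(x_{t-1})\big)+\delta_t.
\end{align}
The variance of the mean of $b$ uniform draws without replacement is at most $1/b$ times the second moment of one draw. So in both algorithms
\begin{align}\label{eq:delta}
|\delta_t|\le\frac L{\sqrt b}\,|x_t-x_{t-1}|+\beta_t\sigma_t,\qquad\text{where }\sigma_t=|v_t-\nabla f(x_{t-1})|.
\end{align}
The fraction of $\delta_s$ that remains in \eqref{eq:err} at time $t\ge s$ is $p_{s,t}=\prod_{j=s+1}^t(1-\beta_j)$. Let
\[
\tau_s=\sum_{t=s}^Tp_{s,t}^2,\qquad c_s=\tau_s+4\omega^2,\qquad c_*=\max_{1\le s\le T}c_s,\qquad Q^2=c_0|\delta_0|^2+\sum_{t=1}^Tc_t\beta_t^2\sigma_t^2.
\]
If \eqref{eq:beta} holds, then
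\begin{align}\label{eq:c}
c_s\le1+\frac1{\beta_s}+4\omega^2\le\frac2{\beta_s}+4\omega^2\qquad(0\le s\le T).
\end{align}
Indeed, $\tau_T=1$, and $\tau_s\le1+1/\beta_s$ implies $\tau_{s-1}=1+(1-\beta_s)^2\tau_s\le1/\beta_s\le1+1/\beta_{s-1}$. The three lemmas do not need \eqref{eq:beta}.

\begin{lemma}[Young's convolution inequality]\label{lem:geo}
Let $0\le q<1$. If nonnegative numbers satisfy $y_t\le qy_{t-1}+a_t$ for $1\le t\le T$, then $y=(y_0,\dots,y_T)$ and $a=(a_1,\dots,a_T)$ satisfy
\[
\text{\rm(i)}\quad\|y\|_2\le\frac{y_0}{\sqrt{1-q^2}}+\frac{\|a\|_2}{1-q},\qquad\qquad
\text{\rm(ii)}\quad\|y\|_2\le\frac{y_0+\|a\|_1}{\sqrt{1-q^2}}.
\]
\end{lemma}
\begin{proof}
We have $y_t\le q^ty_0+\sum_{s=1}^tq^{t-s}a_s$. For (i), view the sum as a combination of shifts of $a$ with coefficients $q^j$. For (ii), view it as a combination of shifts of $(q^j)_{j\ge0}$ with coefficients $a_s$. In each case apply the triangle inequality.
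\end{proof}

\begin{lemma}[Error of the search direction]\label{lem:track}
Both algorithms satisfy
\[
\sn r\le L\sn{x^\perp}+\omega\zeta+\big(\kappa+\sqrt{c_*/b}\,\big)LD+Q.
\]
\end{lemma}
\begin{proof}
Define a linear map $\K$ on sequences of stacks by $(\K a)_0=Pa_0$ and $(\K a)_t=P\big((\K a)_{t-1}+a_t-a_{t-1}\big)$. Then
\begin{align}\label{eq:K}
|(\K a)_0|\le\nu|a_0^\perp|,\qquad |(\K a)_t|\le\nu|(\K a)_{t-1}|+\nu|a_t-a_{t-1}|.
\end{align}
From \eqref{eq:w} and $w_0=Wu_0$ we get $\bar w=\bar u$ and $w^\perp=\K u$. From \eqref{eq:err} we get $u=\nabla f(x)+\sum_{s=0}^Te^{(s)}$, where the pulse $e^{(s)}_t$ equals $p_{s,t}\delta_s$ for $t\ge s$ and $0$ for $t<s$. Hence
\begin{align}\label{eq:split}
r=\big(\overline{\nabla f(x)}-\nabla F(\bar x)\big)+\K\nabla f(x)+\sum_{s=0}^T\big(\bar e^{(s)}+\K e^{(s)}\big).
\end{align}
By smoothness, the first term has norm at most $L\sn{x^\perp}$. By \eqref{eq:K} and Lemma~\ref{lem:geo}(i), the second has norm at most $\omega\zeta+\kappa LD$.

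The coefficient of $\delta_s$ in $e^{(s)}$ jumps from $0$ to $1$ and then decreases, staying nonnegative. Its total variation is therefore at most two:
\[
|e^{(s)}_0|+\sum_{t=1}^T|e^{(s)}_t-e^{(s)}_{t-1}|\le2|\delta_s|.
\]
So \eqref{eq:K} and Lemma~\ref{lem:geo}(ii) give $\sn{\K e^{(s)}}\le2\omega|\delta_s|$. Also $\sn{\bar e^{(s)}}^2\le\tau_s|\delta_s|^2$. These two sequences are orthogonal, since one has zero average over the nodes and the other is constant over the nodes. Summands in \eqref{eq:split} with different $s$ are orthogonal as well, since each is a deterministic linear image of its $\delta_s$, and the later error has mean zero given the earlier one. Thus the last term of \eqref{eq:split} has norm at most $(\sum_sc_s|\delta_s|^2)^{1/2}$. By \eqref{eq:delta} and the triangle inequality, this is at most $\sqrt{c_*/b}\,LD+Q$.
\end{proof}

\begin{lemma}[Descent]\label{lem:main}
Suppose that \eqref{eq:step} holds and that, for some $N\ge0$,
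\begin{align}\label{eq:hyp}
\kappa^2\le H/2,\qquad c_*/b\le H/2,\qquad Q\le N+\sqrt{H/2}\,LD.
\end{align}
Then
\[
\ST\le\frac{6\AT}{\sqrt T}\Big(\frac\Delta{\rho\gamma\eta}+\frac{N^2+4\omega^2\zeta^2}{\rho^2}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Y=\rho\sn g$, $B=\rho\Delta/h$ and $N'=N+\omega\zeta$.

\emph{Step 1: the errors are bounded in terms of $Y$.} By \eqref{eq:x},
\[
|x_t^\perp|\le\big(1-\eta(1-\nu)\big)|x^\perp_{t-1}|+h|g_{t-1}|,\qquad
|x_t-x_{t-1}|\le\eta(1+\nu)|x^\perp_{t-1}|+h|g_{t-1}|.
\]
Since $x_0^\perp=0$, the first inequality and Lemma~\ref{lem:geo}(i) give $\sn{x^\perp}\le\frac\gamma{1-\nu}\sn g$. The second then gives $D\le\frac{2h}{1-\nu}\sn g$. By \eqref{eq:step}, it follows that $L\sn{x^\perp}\le Y/15$ and $\sqrt{H/2}\,LD\le\sqrt2\,Y/13\le Y/9$. Lemma~\ref{lem:track} and \eqref{eq:hyp} now yield
\begin{align}\label{eq:r}
\sn r\le\frac Y{15}+\frac{3Y}9+N'=\frac25Y+N'.
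\end{align}

\emph{Step 2: descent bounds $Y$.} We have $\bar x_{t+1}=\bar x_t-h\bar g_t$ and
\[
\langle\nabla F(\bar x_t),g^i_t\rangle=\langle A^i_tg^i_t-r^i_t,g^i_t\rangle\ge\rho\|g^i_t\|^2-\|r^i_t\|\|g^i_t\|.
\]
Smoothness gives $\E F(\bar x_{t+1})\le\E F(\bar x_t)-h\rho|g_t|^2+h|r_t||g_t|+\frac{Lh^2}2|g_t|^2$. Sum over $0\le t\le T$, with $x_{T+1}$ defined by \eqref{eq:x}, and multiply by $\rho/h$:
\[
Y^2\le\frac\rho h\big(F(x_0)-F^*\big)+\sn r\,Y+\frac{Lh}{2\rho}Y^2.
\]
To pass from $x_0$ to $\bar x_1$, note that smoothness gives $F(x)+F(2y-x)\le2F(y)+L\|x-y\|^2$ for all $x,y\in\R^d$. Hence
\begin{align}\label{eq:reflect}
F(x)-F^*\le2\big(F(y)-F^*\big)+L\|x-y\|^2,
\end{align}
and in particular $F(x_0)-F^*\le2\Delta+Lh^2|g_0|^2$. As $Lh/\rho\le1/15$, we obtain $Y^2\le2B+\sn r\,Y+Y^2/10$. By \eqref{eq:r},
\[
Y^2\le4B+2N'Y,\qquad\text{so}\qquad Y\le2\sqrt B+2N'.
\]

\emph{Step 3: from $Y$ to the gradient.} Since $\nabla F(\bar x_t)=A^i_tg^i_t-r^i_t$ and $\|A^i_t\|\ge\rho$,
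\[
\|\nabla F(x^i_t)\|+L\|x^i_t-\bar x_t\|\le\frac{\|A^i_t\|}\rho\big(\rho\|g^i_t\|+\|r^i_t\|+2L\|x^i_t-\bar x_t\|\big).
\]
The Cauchy--Schwarz inequality gives $\ST\le\frac{\AT}{\rho\sqrt T}\big(Y+\sn r+2L\sn{x^\perp}\big)$. By Steps 1 and 2, the last factor is at most
\[
1.6\,Y+N'\le3.2\sqrt B+4.2\,N+2.1\,(2\omega\zeta)\le6\sqrt{B+N^2+4\omega^2\zeta^2},
\]
because $3.2^2+4.2^2+2.1^2<36$.
\end{proof}

It remains to check \eqref{eq:hyp} for each algorithm and to compare constants.

\subsection{Convergence Analysis of the AdaMDOS Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:1}]
Clearly $\kappa^2\le H/2$, and \eqref{eq:c} gives $c_t\le H_t/2$. Assumption~\ref{ass:var} gives $|\delta_0|\le\sigma$ and $\sigma_t\le\sigma$. So \eqref{eq:hyp} holds with $N^2=\sigma^2\big(c_0+\frac12\sum_{t=1}^TH_t\beta_t^2\big)$.

To reach the stated constants, note that \eqref{eq:beta} gives $\beta_1\ge\beta_0/2$, so $H_1\beta_1^2\ge\frac94\beta_0$. By the AM--GM inequality, $\frac7{2\beta_0}+\frac94\beta_0\ge\sqrt{63/2}>\frac{11}2$. Hence $1+\frac1{\beta_0}\le\frac9{2\beta_0}-\frac92+H_1\beta_1^2$, and \eqref{eq:c} gives
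\[
N^2\le\Big(\frac{4\nu^2}{1-\nu}+\frac9{2\beta_0}-\frac92\Big)\sigma^2+\frac32\sigma^2\sum_{t=1}^TH_t\beta_t^2.
\]
The theorem follows from Lemma~\ref{lem:main}, the subadditivity of the square root, and $6\sqrt{3/2}<12$.
\end{proof}

\subsection{Convergence Analysis of the AdaMDOF Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:2}]
Let $Z_t=\frac1{mn}\sum_{i,k}\E\|\nabla f^i_k(x^i_t)-z^i_{k,t}\|^2$, which agrees with the earlier definition at $t=0$. Then $\zeta^2\le|\delta_0|^2\le Z_0$ and $\sigma_t^2\le Z_{t-1}/b$. Each table entry is refreshed with probability $b/n$, independently of the past. So with $q=\sqrt{1-b/n}$,
\[
\sqrt{Z_t}\le q\big(\sqrt{Z_{t-1}}+L|x_t-x_{t-1}|\big).
\]
Since $1-q\ge b/(2n)$, Lemma~\ref{lem:geo}(i) gives
\begin{align}\label{eq:table}
\Big(\sum_{t=1}^T\sigma_t^2\Big)^{1/2}\le\sqrt{\frac n{b^2}Z_0}+\sqrt{\frac{4n^2}{b^3}}\,LD.
\end{align}
In both cases of the theorem, $\kappa^2\le H/2$.

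(a) By \eqref{eq:c}, we have $c_t/b\le H_t/2$ and $c_t\beta_t^2\le\Gamma$ for $t\ge1$. The third term of $H_t$ shows that $4n^2\Gamma/b^3\le H/2$. By \eqref{eq:table} and the triangle inequality, \eqref{eq:hyp} holds with $N^2=(c_0+n\Gamma/b^2)Z_0$. Thus
\[
N^2+4\omega^2\zeta^2\le(c_0+\Gamma+4\omega^2)Z_0+(n/b^2-1)_+\Gamma Z_0.
\]
Now $\Gamma\le2+4\omega^2$ and $12\omega^2=12\kappa\frac{\nu}{1+\nu}\le6\kappa\le3\kappa^2+3$. Therefore
\[
c_0+\Gamma+4\omega^2\le3\kappa^2+6+\frac1{\beta_0}\le3\kappa^2+18\beta_0+\frac9{2\beta_0}-\frac92,
\]
where the last step uses $18\beta_0+\frac7{2\beta_0}\ge2\sqrt{63}>\frac{21}2$. Lemma~\ref{lem:main} gives the claim.

(b) Since $\beta_1=1$, we have $\tau_0=1$ and $c_0=1+4\omega^2\le H/8$. For $t\ge1$ we have $\tau_t\le\sum_{j\ge0}(1-1/b)^j=b$, so $c_t\le bc_0$. The terms of $Q^2$ with $t=0$ and $t=1$ therefore add up to at most $2c_0Z_0$, and $c_t\beta_t^2\le c_0/b$ for $t\ge2$. As $n\le b^2$, inequality \eqref{eq:table} gives
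\[
Q\le\sqrt{3c_0Z_0}+\sqrt{4c_0}\,LD.
\]
So \eqref{eq:hyp} holds with $N^2=3c_0Z_0$, and $N^2+4\omega^2\zeta^2\le(3+16\omega^2)Z_0$. Lemma~\ref{lem:main} gives the claim.
\end{proof}

\end{document}
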